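# A short convergence proof for truncated monotone multigrid methods for Signorini's problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the theorem of Kornhuber and Krause on truncated monotone multigrid for the discrete Signorini problem with varying normals. On a fixed hierarchy of grids the method converges from every initial iterate. For non-degenerate problems it becomes a linear subspace correction method after finitely many steps. The coarse grid constraints as originally printed allow inadmissible corrections, and we prove the theorem with these constraints corrected. For the printed constraints we obtain the same asymptotic behavior for every run whose iterates are eventually admissible.

## 1 Introduction

The frictionless contact of a linearly elastic body with a rigid foundation is a basic model of computational mechanics [4]. After discretization, a quadratic energy has to be minimized subject to one inequality at each potential contact node. Multigrid methods cannot be applied to this problem unchanged, because a coarse grid correction affects many fine grid constraints at once.

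For scalar problems, Mandel [9] transferred the constraints to coarse grids by monotone restriction, and Kornhuber [5] combined this with truncated basis functions; see the survey [2]. Kornhuber and Krause [6] extended both devices to spatially varying normals (see also [7]). Their main result [6, Theorem 3] asserts global convergence and, for non-degenerate problems, eventual reduction to a linear subspace correction method in the sense of Xu [11]. Its proof rests on two further theorems and four lemmas. It uses compactness, continuity and the fixed point characterization of the smoother, a double induction for admissibility, and a continuity argument for the coarse obstacles. Gräser and Sander [3] proved global convergence, again by way of accumulation points, for a large class of smoothers followed by any admissible correction that does not increase the energy. Park [10] recently obtained an identity for the contraction factor of successive subspace correction, and from it sharp mesh-dependent bounds that include monotone multigrid. We do not consider rates.

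The proof given here has three steps. First, the smoothed iterate satisfies an error bound in terms of the local corrections, and these are square summable. This replaces the compactness argument and all properties of the smoother as a map. Second, truncation is a single linear projection. We can therefore add up the coarse corrections before truncating, and admissibility reduces to the convexity of a box. Third, monotone restriction shrinks a ball by at most the space dimension. Hence the coarse constraints are eventually inactive. No convergence result is quoted from the literature.

Several ingredients are known. Combining sufficient decrease with an error bound is the approach of Luo and Tseng [8]. Truncation operators and nested defect constraints are familiar from the scalar theory [1, 2, 5, 9], and the closed form of the truncated basis is equivalent to [6, Lemma 2]. The identification of the contact set by strict complementarity follows [6, Lemma 1]. Our contribution is the short route through the whole theorem for varying normals.

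One qualification is necessary. The admissibility statement [6, Lemma 3] fails for the coarse constraints as printed. We correct them at coarse nodes in contact, and we correct a scaling factor in one exceptional three-dimensional configuration. The smoother, the coarse spaces and the limiting linear method are unchanged.

Section 2 states the discrete problem, and Sect. 3 treats relaxation with general coarse grid corrections. The multigrid method and the main theorem follow in Sect. 4. Section 5 explains the corrections and what remains true without them.

## 2 The discrete contact problem

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a polyhedral body, clamped on $\Gamma_D$ and possibly in contact on $\Gamma_C$. Consider nested spaces $\mathcal S_0\subset\dots\subset\mathcal S_J$, $J\ge1$, of continuous, piecewise linear displacements that vanish on $\Gamma_D$. Let $\mathcal N_0\subset\dots\subset\mathcal N_J$ be their sets of free nodes. The scalar nodal basis functions $\lambda_p^{(k)}$ satisfy

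$$
\lambda_p^{(k)}\ge0,\qquad \sum_{p\in\mathcal N_k}\lambda_p^{(k)}\le1,\qquad v=\sum_{p\in\mathcal N_k}\lambda_p^{(k)}v(p)\quad\forall v\in\mathcal S_k. \tag{1}
$$

The elastic bilinear form $a$ is symmetric and positive definite on $\mathcal S_J$, and the load $f$ is linear. We write

$$
\|v\|^2=a(v,v),\qquad \mathcal J(v)=\tfrac12a(v,v)-f(v),\qquad \mathcal J'(w)v=a(w,v)-f(v).
$$

Each node $p$ carries an orthonormal frame $e^1(p),\dots,e^d(p)$. On $\Gamma_C$, the vector $n(p)=e^1(p)$ is the prescribed normal and $g(p)$ is the initial gap. At all other nodes we put $n(p)=e^1(p)$ and $g(p)=+\infty$. The discrete solution $u$ is the unique minimizer of $\mathcal J$ on the admissible set

$$
\mathcal K=\{v\in\mathcal S_J\mid v(p)\cdot n(p)\le g(p)\ \ \forall p\in\mathcal N_J\}.
$$

It satisfies

$$
\mathcal J'(u)(v-u)\ge0\qquad\forall v\in\mathcal K. \tag{2}
$$

The *contact set* of $w\in\mathcal K$ is $\mathcal A(w)=\{p\in\mathcal N_J\mid w(p)\cdot n(p)=g(p)\}$. The problem is *non-degenerate* if

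$$
\mathcal J'(u)\big(\lambda_p^{(J)}n(p)\big)<0\qquad\forall p\in\mathcal A(u). \tag{3}
$$

Let $\mathcal S^\circ=\{v\in\mathcal S_J\mid v(p)\cdot n(p)=0\ \forall p\in\mathcal A(u)\}$. The affine space $u+\mathcal S^\circ$ consists of the functions whose normal component equals $g$ on $\mathcal A(u)$. By (2), $u$ is the solution in this space of the *reduced linear problem*

$$
a(u,v)=f(v)\qquad\forall v\in\mathcal S^\circ. \tag{4}
$$

## 3 Relaxation with coarse grid corrections

One iteration step leads from $w_0=u^\nu$ to $u^{\nu+1}=w_m$ by

$$
w_l=w_{l-1}+v_l,\qquad v_l=\operatorname*{arg\,min}_{v\in\mathcal D_l}\mathcal J(w_{l-1}+v),\qquad l=1,\dots,m, \tag{5}
$$

with nonempty closed convex sets $\mathcal D_l\subset\mathcal S_J$. All these objects depend on $\nu$, and limits always refer to $\nu\to\infty$. The optimality condition for $v_l$ is

$$
\mathcal J'(w_l)(v-v_l)\ge0\qquad\forall v\in\mathcal D_l. \tag{6}
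$$

The first $N=\#\mathcal N_J$ substeps form a projected block Gauß–Seidel sweep through the nodes $p_1,\dots,p_N$ of $\mathcal N_J$:

$$
V_l=\lambda_{p_l}^{(J)}\mathbb R^d,\qquad \mathcal D_l=\{v\in V_l\mid (w_{l-1}+v)(p_l)\cdot n(p_l)\le g(p_l)\}.
$$

Its result $\bar u^\nu=w_N$ is the *smoothed iterate*. During the sweep only substep $l$ changes the value at $p_l$, so

$$
w_{l-1}(p_l)=u^\nu(p_l),\qquad w_l(p_l)=\bar u^\nu(p_l),\qquad l\le N. \tag{7}
$$

In particular, $\bar u^\nu\in\mathcal K$ for every $u^\nu\in\mathcal S_J$. The remaining substeps are the *coarse grid corrections*. For the moment we only require $0\in\mathcal D_l$ for $l>N$.

**Theorem 1.** *Assume that $u^\nu\in\mathcal K$ for all large $\nu$. Then $v_l\to0$ and $w_l\to u$ for every $l$. In particular, $u^\nu\to u$.*

*Proof.* If $u^\nu\in\mathcal K$, then $0\in\mathcal D_l$ for all $l$, and (6) with $v=0$ gives

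$$
\mathcal J(w_{l-1})-\mathcal J(w_l)=\tfrac12\|v_l\|^2-\mathcal J'(w_l)v_l\ge\tfrac12\|v_l\|^2 .
$$

Since $\mathcal J$ is bounded below, summation over $l$ and $\nu$ shows that $v_l\to0$. Hence $\delta_\nu=\max_l\|w_l-\bar u^\nu\|\to0$.

Split the error $\eta=u-\bar u^\nu$ into its nodal parts $\eta_l=\lambda_{p_l}^{(J)}\eta(p_l)$. By (7), $w_l+\eta_l$ has the admissible value $u(p_l)$ at $p_l$. Thus $v_l+\eta_l\in\mathcal D_l$, and (6) yields $\mathcal J'(w_l)\eta_l\ge0$. On the other hand, $\mathcal J'(u)\eta\le0$ by (2). Therefore

$$
\|\eta\|^2=\mathcal J'(u)\eta-\mathcal J'(\bar u^\nu)\eta\le\sum_{l=1}^N\big(\mathcal J'(w_l)-\mathcal J'(\bar u^\nu)\big)\eta_l=\sum_{l=1}^Na(w_l-\bar u^\nu,\eta_l)\le c\,\delta_\nu\|\eta\|. \tag{8}
$$

Here $c$ is the constant, independent of $\nu$, in the norm equivalence $\sum_l\|\eta_l\|\le c\|\eta\|$ on $\mathcal S_J$. We conclude that $\|u-w_l\|\le(c+1)\delta_\nu\to0$. □

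**Lemma 1.** *Assume in addition that (3) holds and that the normal components of all coarse grid corrections vanish on $\mathcal A(\bar u^\nu)$. Then, for all large $\nu$, we have $\mathcal A(\bar u^\nu)=\mathcal A(u)$ and $u^\nu\in u+\mathcal S^\circ$, and each $v_l$ with $l\le N$ minimizes $\mathcal J(w_{l-1}+\cdot)$ on $V_l\cap\mathcal S^\circ$.*

*Proof.* If $p_l\notin\mathcal A(\bar u^\nu)$, then the constraint in $\mathcal D_l$ is inactive by (7), so

$$
\mathcal J'(w_l)=0\quad\text{on }V_l. \tag{9}
$$

For $p_l\in\mathcal A(u)$ and large $\nu$, this is impossible by (3), because $w_l\to u$. For $p_l\notin\mathcal A(u)$, the strict inequality $u(p_l)\cdot n(p_l)<g(p_l)$ carries over to $\bar u^\nu$ for large $\nu$. Thus eventually $\mathcal A(\bar u^\nu)=\mathcal A(u)$, and both $\bar u^\nu$ and $u^{\nu+1}$ lie in $u+\mathcal S^\circ$.

If $p_l\notin\mathcal A(u)$, then $V_l\subset\mathcal S^\circ$ and the last assertion is (9). If $p_l\in\mathcal A(u)$, then for large $\nu$ both $u^\nu$ and $\bar u^\nu$ are in contact at $p_l$. By (7), this gives $v_l\in V_l\cap\mathcal S^\circ\subset\mathcal D_l$, and the assertion follows from (5). □

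## 4 Truncation and monotone restriction

We now specify the coarse grid corrections. There is one for each $p\in\mathcal N_k$ and $k=J-1,\dots,0$, taken from fine to coarse and in a fixed order on each level.

Let $T=T^\nu$ be the linear projection on $\mathcal S_J$ that removes the normal component of the nodal value at every node of $\mathcal A(\bar u^\nu)$ and changes no other nodal value. The truncated coarse spaces are

$$
V_p^{(k)}=T\big(\lambda_p^{(k)}\mathbb R^d\big),\qquad\text{spanned by}\quad\mu_p^{(k),i}=T\big(\lambda_p^{(k)}e^i(p)\big),\quad i=1,\dots,d. \tag{10}
$$

These are the functions of [6, (31), (32)]. They agree on level $J$, and the recursion used there results from applying $T$ to

$$
\lambda_p^{(k)}e^i(p)=\sum_{q\in\mathcal N_{k+1}}\sum_{j=1}^d\lambda_p^{(k)}(q)\,c_{ij}\,\lambda_q^{(k+1)}e^j(q),\qquad c_{ij}=e^i(p)\cdot e^j(q).
$$

Evaluation at $p$ shows that only $\mu_p^{(k),1}$ can vanish and that the nonzero $\mu_p^{(k),i}$ are linearly independent. Hence each $v\in V_p^{(k)}$ can be written as $T(\lambda_p^{(k)}z)$ with a *coefficient vector* $z\in\mathbb R^d$. This vector is unique, and linear in $v$, if we agree that $z\cdot e^1(p)=0$ whenever $\mu_p^{(k),1}=0$.

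A *box at $p$* is a set

$$
\{x\in\mathbb R^d\mid\underline\psi^i\le x\cdot e^i(p)\le\overline\psi^i,\ i=1,\dots,d\},\qquad-\infty\le\underline\psi^i\le0\le\overline\psi^i\le+\infty .
$$

We construct boxes $B_p^{(k)}$, which constrain the correction at $p$, and boxes $C_p^{(k)}$, which describe the room left afterwards. On the finest level,

$$
C_q^{(J)}=\begin{cases}\mathbb R^d,&q\in\mathcal A(\bar u^\nu),\\ \{x\mid(\bar u^\nu(q)+x)\cdot n(q)\le g(q)\},&\text{otherwise.}\end{cases} \tag{11}
$$

Suppose that the boxes $C_q^{(k+1)}$ are known, and let $p\in\mathcal N_k$. Call $q\in\mathcal N_{k+1}$ a *neighbor* of $p$ if $\lambda_p^{(k)}(q)>0$. For each neighbor, fix factors $d_1,\dots,d_d\in[1,d]$ such that

$$
\sum_{i:\,c_{ij}\ne0}d_i^{-1}\le1,\qquad j=1,\dots,d. \tag{12}
$$

The choice $d_i=d$ is always possible; the choice made in [6] is discussed in Sect. 5. Put

$$
\Psi_p^i=\Big\{\frac{\psi}{d_ic_{ij}}\ \Big|\ q\text{ a neighbor of }p,\ \ c_{ij}\ne0,\ \ \psi\text{ the lower or upper $j$-th bound of }C_q^{(k+1)}\Big\}. \tag{13}
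$$

The *monotone restriction* $B_p^{(k)}$ is the box at $p$ whose $i$-th bounds are the largest non-positive and the smallest non-negative element of $\Psi_p^i$. Both exist, since $p$ is its own neighbor. The correction at $p$ is computed from (5) with

$$
\mathcal D_p^{(k)}=T\big(\lambda_p^{(k)}B_p^{(k)}\big), \tag{14}
$$

which is a closed convex polyhedron containing $0$. Its coefficient vector $z_p^{(k)}$ lies in $B_p^{(k)}$, and we set $C_p^{(k)}=B_p^{(k)}-z_p^{(k)}$. This completes the definition of the *truncated monotone multigrid method*.

Only the following two properties of the restriction are needed. All balls are centered at the origin.

**Lemma 2.** *Let $k<J$ and $p\in\mathcal N_k$.*

*(a) $B_p^{(k)}\subset C_q^{(k+1)}$ for every neighbor $q$ of $p$.*

*(b) If all these $C_q^{(k+1)}$ contain the ball of radius $r$, then $B_p^{(k)}$ contains the ball of radius $r/d$.*

*Proof.* Let $x\in B_p^{(k)}$ and $x_i=x\cdot e^i(p)$, and let $I\ni0$ be the $j$-th interval of $C_q^{(k+1)}$. If $c_{ij}\neq0$, both endpoints of $I/(d_ic_{ij})$ belong to $\Psi_p^i$, so $d_ic_{ij}x_i\in I$. By (12),

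$$
x\cdot e^j(q)=\sum_{i:\,c_{ij}\ne0}d_i^{-1}\,(d_ic_{ij}x_i)
$$

is a convex combination of these numbers and $0$. It therefore lies in $I$, which proves (a). In case (b), every element of $\Psi_p^i$ has modulus at least $r/d$, because $|d_ic_{ij}|\le d$. □

**Lemma 3.** *For every $u^\nu\in\mathcal S_J$ we have $u^{\nu+1}\in\mathcal K$.*

*Proof.* Consider the untruncated sums

$$
y_k=\sum_{s=0}^k\sum_{p\in\mathcal N_s}\lambda_p^{(s)}z_p^{(s)}\in\mathcal S_k,\qquad k<J.
$$

Suppose that $y_k(p)\in B_p^{(k)}$ for all $p\in\mathcal N_k$, as is the case for $k=0$. Let $q\in\mathcal N_{k+1}$. By (1), $y_k(q)$ is a convex combination of $0$ and of values $y_k(p)$ for which $q$ is a neighbor of $p$. Lemma 2(a) gives

$$
y_k(q)\in C_q^{(k+1)}. \tag{15}
$$

If $k+1<J$, this says that $y_{k+1}(q)=y_k(q)+z_q^{(k+1)}\in B_q^{(k+1)}$. By induction, (15) holds for $k=J-1$.

Now $u^{\nu+1}=\bar u^\nu+Ty_{J-1}$ by linearity of $T$. On $\mathcal A(\bar u^\nu)$, the normal component of $Ty_{J-1}$ is zero. At every other node $T$ has no effect, and (15) is the required constraint by (11). □

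We arrive at the main result, which is [6, Theorem 3] for the constraints defined above.

**Theorem 2.** *The truncated monotone multigrid method defined by (5) and (10)–(14) converges to $u$ for every $u^0\in\mathcal S_J$.*

*If the non-degeneracy condition (3) holds, there is a $\nu_0$ such that, for all $\nu\ge\nu_0$, we have $u^\nu\in u+\mathcal S^\circ$ and the step from $u^\nu$ to $u^{\nu+1}$ is the linear successive subspace correction for (4) induced by*

$$
\mathcal S^\circ=\sum_{k=0}^J\sum_{p\in\mathcal N_k}(V_p^{(k)})^\circ,\qquad (V_p^{(k)})^\circ=\begin{cases}\lambda_p^{(J)}\mathbb R^d\cap\mathcal S^\circ,&k=J,\\ T^\circ\big(\lambda_p^{(k)}\mathbb R^d\big),&k<J.\end{cases} \tag{16}
$$

*Here $T^\circ$ is the truncation at $\mathcal A(u)$. That is, each correction $v_l$ lies in its subspace from (16) and satisfies $a(v_l,v)=f(v)-a(w_{l-1},v)$ for all $v$ in that subspace.*

*Proof.* Convergence follows from Lemma 3 and Theorem 1.

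Assume (3). The identity (16) holds because all its subspaces lie in $\mathcal S^\circ$ and those on level $J$ span it. Lemma 1 applies by (10). For large $\nu$, it gives $u^\nu\in u+\mathcal S^\circ$, the assertion on the fine grid corrections, and $T=T^\circ$. Each $z_p^{(k)}$ is then a fixed linear function of the corresponding correction, so $z_p^{(k)}\to0$ by Theorem 1.

Call a box, regarded as a sequence in $\nu$, *thick* if it contains a fixed ball of positive radius for all large $\nu$. The boxes $C_q^{(J)}$ are thick, since $\mathcal A(\bar u^\nu)=\mathcal A(u)$ and the gaps at all other nodes have positive or infinite limits. If all $C_q^{(k+1)}$ are thick, then so are all $B_p^{(k)}$ by Lemma 2(b). The same holds for all $C_p^{(k)}=B_p^{(k)}-z_p^{(k)}$, because $z_p^{(k)}\to0$. By induction, every $B_p^{(k)}$ is thick.

Consequently, for large $\nu$, every $z_p^{(k)}$ is an interior point of $B_p^{(k)}$. It then minimizes the convex function $x\mapsto\mathcal J\big(w_{l-1}+T^\circ(\lambda_p^{(k)}x)\big)$ on all of $\mathbb R^d$. This is the assertion on the coarse grid corrections. □

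## 5 Relation to the original formulation

Our coarse constraints differ from the printed formulas [6, (36)–(38) and Lemma 3] in three respects. To explain the first two, let $d=2$, $J\ge2$, and let $\Gamma_C$ be a straight, uniformly refined segment with constant normal $n$. Number its fine nodes consecutively, so that the even numbers belong to level $J-1$ and the multiples of four to level $J-2$. Suppose that $\bar u^\nu$ is in contact exactly at the nodes with numbers $\le2$.

*Coefficients instead of nodal values.* In [6], the bounds and their update refer to the nodal value $v(p)$, whereas we use the coefficient vector. The two agree unless $p\in\mathcal A(\bar u^\nu)$. In the example, $T(\lambda_2^{(J-1)}n)$ vanishes at node 2 and has normal component $1/2$ at node 3. Bounds on the value at node 2 allow all its multiples, including those that violate the constraint at node 3. The proof of [6, Lemma 3] in fact uses bounds on the coefficients.

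*Contact nodes are released on the finest level only.* In [6], the normal bounds at nodes of $\mathcal A(\bar u^\nu)$ are omitted from $\Psi_p^i$ on every level. We omit them only on level $J$, through (11). In the example, the printed rule discards the bounds at the nodes $-2,0,2$ of level $J-1$. It thus leaves the coefficient of $T(\lambda_0^{(J-2)}n)$ unbounded, although this function has normal component $1/4$ at node 3.

*The scaling factors.* In [6], $d_i$ is the number of nonzero entries in row $i$ of the orthogonal matrix $(c_{ij})$. This choice satisfies (12), and so does its maximum over $q$, except possibly when $d=3$ and the matrix has exactly one zero. Indeed, if there is no zero, the sums in (12) equal 1. If $d=2$ and there is a zero, or $d=3$ and there are at least two, orthogonality makes the matrix block diagonal up to permutations, with blocks free of zeros. The sums again equal 1. In the exceptional case a full column gives $\frac12+\frac13+\frac13>1$, so Lemma 2(a) can fail. We then raise the factor 2 to 3.

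The printed constraints thus allow inadmissible corrections, and the argument in [6] does not cover runs that keep leaving $\mathcal K$. We make no claim about such runs either. All other runs are covered by the proof above.

**Proposition 1.** *Use the coarse constraints exactly as printed in [6], with infinite bounds where $\Psi_p^i$ is empty. For every run with $u^\nu\in\mathcal K$ for all large $\nu$, we have $u^\nu\to u$. If (3) holds, the second assertion of Theorem 2 holds for that run as well.*

*Proof.* The printed sets $\{v\in V_p^{(k)}\mid v(p)\in B_p^{(k)}\}$ are closed, convex and contain $0$, so Theorem 1 and Lemma 1 apply. Lemma 2(b) uses only $d_i\le d$ and remains valid when elements of $\Psi_p^i$ are omitted. Replace $z_p^{(k)}$ in the proof of Theorem 2 by the value of the correction at $p$, which also tends to zero. Then all boxes are again thick, and each coarse correction is eventually an interior point of its constraint set relative to $V_p^{(k)}$. It therefore minimizes the energy on that space. □
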